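# A $k/\log k$ shift of the breakdown boundary for Gaussian variance with a $k$-atom nuisance

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the noise variance $v\in[a,b]$ of a $d$-dimensional Gaussian location mixture with at most $k$ unrestricted centers, from $n$ observations under Huber contamination at level $(1-\delta)/2$. We assume $\delta\to0$, $n\delta^2\to\tau\in(0,\infty]$, $d\ge(\log n)^8$ and $2\le k\le n/(\log n)^5$. If the centers stay in a fixed ball, a theorem of Schubr gives the limiting minimax risk for every $k$: it is that of a binary Gaussian shift with signal $\sqrt\tau$. Without the ball, and for finite $\tau$, we show that this limit holds if and only if $k=o(\sqrt n\log n)$.

More precisely, let $k/(n\delta\log k)\to\vartheta$, excluding the case $(\tau,\vartheta)=(\infty,1)$. No estimator improves on the shift with signal $\sqrt\tau(1-\vartheta)_+$, although clean laws with separated variances have exponentially small overlap. When $b>2a$, this bound is the exact limit for $v\in\{a,b\}$, and over the whole interval the data improve on a constant guess exactly when $\vartheta<1$. Breakdown then occurs at $n\delta\sim k/\log k$, with constant one. If instead an adversary sees the data and replaces $\ell$ observations, the transition is at $n-2\ell=k$.

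## 1 Introduction

Chen, Gao and Ren [2] bound minimax rates under Huber contamination, and Peng and Neykov [3] give the rates for Gaussian means as the fraction of replaced observations approaches one half. Schubr [1] obtained exact limits at that boundary. In his Gaussian variance model the clean points are $U+\sqrt vZ$, with the nuisance $U$ confined to a fixed ball. The limiting risk is the maximum of a term caused by overlap of clean laws and a term caused by the random size of the clean majority. Restricting $U$ to $k$ atoms does not change it [1, Theorem 4.1].

The ball lets a single observation reveal its variance through its norm. Without the ball, a point with variance $a$ around a center drawn from $N(0,(b-a)I_d)$ has exactly the law $N(0,bI_d)$. Its variance becomes visible only when the same center is sampled again. Atoms seen once can therefore hide part of the clean majority.

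**Open questions addressed.** How many unrestricted atoms can the nuisance have before the limit of [1] fails? Where is the breakdown boundary after that? Does it depend on whether the adversary sees the data?

**Main results.** Items 1–3 concern independent contamination under the assumptions in the abstract. Write $D=b-a$ and $\lambda=\sqrt\tau(1-\vartheta)_+$.

1. *Lower bound* (Theorem 2.1). For all $0\le a<b$ the limiting risk is at least $D^p\mathcal B_p(\lambda)$, where $\mathcal B_p$ is the Gaussian Bayes risk defined below. The nuisance cancels $k/\log k$ of the $n\delta$ surplus clean observations.

2. *Exact two-variance limit* (Theorem 2.2). If $b>2a$ and $v\in\{a,b\}$, that bound is attained.

3. *Continuous variance* (Theorem 2.3). For all $a<b$ the limit of [1] persists when $\vartheta=0$, and for finite $\tau$ only then. If $b>2a$, the risk reaches that of a constant guess exactly when $\vartheta\ge1$.

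4. *Fixed cap* (Theorem 4.1). For all $a<b$, with $\log n=o(d)$ and $k\log n=o(n)$, the risk vanishes if $n-2\ell>k$ and tends to that of a constant guess otherwise.

**Relation to earlier work.** The loss found here is accounted for by neither term in [1]. Fix $t<s$ and two clean laws with these variances. The $k$ balls of squared radius $d(t+s)/2$ around the centers of the first law carry all but $e^{-\Omega(d)}$ of its mass, and at most $ke^{-\Omega(d)}$ of the mass of the second. The overlap is thus $o(\delta)$ throughout our regime.

We take from [1] the Gaussian label experiment, the two-candidate pilot and the coupling used under a cap. The logarithm comes from polynomial methods for estimating the unseen, which are credited in Section 2.1.

**Notation.** Fix $p\ge1$. Let $\mathcal B_p(\lambda)$ be the Bayes risk for estimating a fair bit $\chi$ from $N((2\chi-1)\lambda,1)$ under loss $|\widehat\chi-\chi|^p$. It decreases strictly and continuously from $\mathcal B_p(0)=2^{-p}$ to $\mathcal B_p(\infty)=0$. The Bayes action $\phi_\lambda$ is nondecreasing and satisfies $\phi_\lambda(-z)=1-\phi_\lambda(z)$. We let $\phi_\infty$ be the sign rule.

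For vectors we use the normalized quantities $\langle x,y\rangle=d^{-1}\sum_ix_iy_i$ and $|x|^2=\langle x,x\rangle$. Constants $C$ may depend on fixed parameters. A quantity is *negligible* if it is uniformly $O(n^{-j})$ for every $j$.

## 2 The boundary under independent contamination

This part states the limits and proves the lower bound. The construction uses two families of rare atoms that produce nearly the same numbers of clusters of every size except one.

### 2.1 Statements

Fix $0\le a<b$. The clean law $P_{v,G}$ is that of $U+\sqrt vZ$, where $Z\sim N(0,I_d)$ is independent of $U\sim G$ and $G$ has at most $k$ atoms. We observe $n$ iid rows from
$$Q=\alpha P_{v,G}+\epsilon H,\qquad \alpha=\frac{1+\delta}2,\quad \epsilon=\frac{1-\delta}2,$$
with $H$ arbitrary. The estimator may use $k$ and $\delta$. Let $R$ be the minimax value of $\mathbb E|\widehat v-v|^p$ over $v\in[a,b]$, and let $R^{(2)}$ be its value over $v\in\{a,b\}$. Then $R^{(2)}\le R\le(D/2)^p$.

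Throughout Sections 2 and 3 we assume $n\to\infty$, $\delta\downarrow0$, and
$$d\ge(\log n)^8,\qquad 2\le k\le\frac n{(\log n)^5},\qquad n\delta^2\to\tau\in(0,\infty],\qquad \frac k{n\delta\log k}\to\vartheta\in[0,\infty],$$
with $(\tau,\vartheta)\ne(\infty,1)$. Put $\lambda=\sqrt\tau(1-\vartheta)_+$, where $\infty\cdot0=0$.

**Theorem 2.1.** *For all $0\le a<b$,*
$$\liminf R^{(2)}\ge D^p\mathcal B_p(\lambda).$$
*This holds even if $U=0$ when $v=b$ and $|U|^2\le2D$ when $v=a$.*

**Theorem 2.2.** *If $b>2a$, then $R^{(2)}\to D^p\mathcal B_p(\lambda)$.*

**Theorem 2.3.**

*(i) For all $0\le a<b$, if $\vartheta=0$ then $R\to D^p\mathcal B_p(\sqrt\tau)$. When $\tau<\infty$, this limit holds if and only if $k=o(\sqrt n\log n)$.*

*(ii) If $b>2a$, then*
$$\limsup R\le\max\{(b/4)^p,\ D^p\mathcal B_p(\lambda)\}.$$
*In particular, $R\to(D/2)^p$ if and only if $\vartheta\ge1$, and $R\to D^p\mathcal B_p(\lambda)$ whenever this value is at least $(b/4)^p$.*

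*(iii) If $b>2a$ and $\tau<\infty$, there is $\vartheta_0=\vartheta_0(a,b,p,\tau)>0$ such that $R\to D^p\mathcal B_p(\lambda)$ also holds for all $\vartheta\le\vartheta_0$.*

Logarithmic gains from unseen or rarely seen symbols were established by Valiant and Valiant [4], Wu and Yang [5], and Orlitsky, Suresh and Wu [6]. Laguerre polynomials appear in [6], and Polyanskiy and Wu [7] develop the duality between such estimators and matching Poisson mixtures. Those works observe the symbols directly and determine sample sizes up to constant factors. Here cluster membership is latent, nearly half the data can be designed to imitate it, and the leading constant matters.

### 2.2 Two interlaced families of rare atoms

The weights below follow the classical interpolation formulas behind Bernstein's inequality for entire functions [8].

**Lemma 2.4.** *Fix $\theta\in(0,1)$. Let $k\to\infty$, $L=(1+2\theta)\log k$ and $0<h\le k/L$. There are finite measures $\pi_a,\pi_b$ on $(0,\infty)$, with $\pi_a$ of total mass at most $hL$, such that*
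$$\mu_{v,i}=\int\frac{e^{-w}w^i}{i!}\,\pi_v(dw),\qquad S_v=\int w\,\pi_v(dw)$$
*satisfy*
$$\sum_{i\ge2}(\sqrt{\mu_{a,i}}-\sqrt{\mu_{b,i}})^2\to0,\qquad \mu_{a,1}-\mu_{b,1}=h+o(\sqrt k),\qquad S_a-S_b=h+o(\sqrt k).$$
*Moreover $\int(w+w^2)\,\pi_v(dw)=O(k)$ for $v=a,b$.*

*Proof.* For $j\ge1$ put $w_j=\pi^2j^2/(4L)$. Give $w_j$ mass $2he^{-\theta w_j}/w_j$, under $\pi_a$ if $j$ is odd and under $\pi_b$ if $j$ is even. Since $\sum_{j\text{ odd}}j^{-2}=\pi^2/8$, the mass of $\pi_a$ is at most $hL$. The last assertion follows from $2h\sum_j(1+w_j)e^{-\theta w_j}=O(h\sqrt L)$.

Put $\omega^2=L/(1+\theta)$, $\Delta=\pi/(2\omega)$ and $f_r(x)=x^{2r}e^{-x^2}/r!$. With $r=i-1$,
$$\mu_{v,i}=\frac h{i(1+\theta)^r}\sum_jf_r(j\Delta),$$
where $j$ ranges over the nonzero integers of the appropriate parity. The Fourier transform of $f_r$ is
$$\widehat f_r(\xi)=\frac{(-1)^r\sqrt\pi}{4^rr!}H_{2r}(\xi/2)e^{-\xi^2/4},$$
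with $H_j$ the Hermite polynomial. The inequality $|H_j(y)|\le(2^jj!)^{1/2}e^{y^2/2}$ [9] and the bound $\binom{2r}r\le4^r$ give $|\widehat f_r(\xi)|\le\sqrt\pi e^{-\xi^2/8}$. By Poisson summation, uniformly in $r$,
$$\sum_{j\in\mathbb Z}(-1)^jf_r(j\Delta)=\frac1\Delta\sum_{l\text{ odd}}\widehat f_r(2\omega l)=O(\omega e^{-\omega^2/2}).$$
The omitted term $f_r(0)$ is one if $r=0$ and zero otherwise. Hence
$$\mu_{a,i}-\mu_{b,i}=h\mathbf 1\{i=1\}+O\Big(\frac{h\omega e^{-\omega^2/2}}{i(1+\theta)^{i-1}}\Big).\tag{2.1}$$
We have $h\omega e^{-\omega^2/2}=o(\sqrt k)$ and $S_v=\sum_ii\mu_{v,i}$. This proves the two difference formulas.

For $r\ge1$, the function $\log f_r$ is stationary at $\sqrt r$ and has second derivative at least $-4$ beyond that point. Stirling's formula then gives $f_r\ge1/(C\sqrt r)$ on $[\sqrt r,\sqrt r+1]$. Once $\Delta\le1$ this interval contains a lattice point, so
$$\mu_{a,i}+\mu_{b,i}\ge\frac h{Ci^{3/2}(1+\theta)^{i-1}}\qquad(i\ge2).$$
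Together with (2.1), this yields
$$\sum_{i\ge2}\frac{(\mu_{a,i}-\mu_{b,i})^2}{\mu_{a,i}+\mu_{b,i}}\le Ch\omega^2e^{-\omega^2}\le Ck^{-\theta/(1+\theta)}\to0.\qquad\square$$

### 2.3 Lower bound

*Proof of Theorem 2.1.* We may assume $\lambda<\infty$ and restrict estimates to $[a,b]$. Replace the sample by a Poisson sample of mean size $n'=n+n^{2/3}$. It has at least $n$ rows with probability $1-o(1)$, so a lower bound for it suffices.

If $\vartheta>0$, then $k\to\infty$. Fix a small $\theta$ and apply Lemma 2.4 with
$$h=\min\{n'\delta,\ (1-\theta)k/L\}.$$
If $\vartheta=0$, take $h=0$ and $\pi_a=\pi_b=0$.

Choose $v\in\{a,b\}$ by a fair coin. Draw rates $w$ from a Poisson process with intensity $\pi_v$, and attach to each an independent center $c\sim N(0,DI_d)$. Let $S$ be the sum of the rates and put $\Omega=\sum w\,N(c,aI_d)$. Define
$$n'Q=\begin{cases}\Omega+(\alpha n'-S)N(0,aI_d)+\epsilon n'N(0,bI_d),&v=a,\\ \Omega+(\epsilon n'-S)N(0,aI_d)+\alpha n'N(0,bI_d),&v=b.\end{cases}$$
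When $v=a$ the first two terms form the clean part. When $v=b$ the last term does.

With probability $1-o(1)$ we have $S\le\epsilon n'$. Under $v=a$ there are also, with probability $1-o(1)$, at most $k-1$ random centers, all satisfying $|c|^2\le2D$. Conditioning on these events gives an admissible prior and changes the Bayes risk by $o(1)$.

The variance of $S$ is $O(k)=o(n)$. Poisson laws whose means are of order $n$ and differ by $o(\sqrt n)$ have vanishing total variation distance. We may therefore replace $S$ by $S_v$ in the middle coefficient.

Now group the points from $\Omega$ by center. The numbers of groups of sizes $i=1,2,\dots$ are independent Poisson variables with means $\mu_{v,i}$. The groups are independent, and the law of a group of given size does not depend on $v$. A group of size one has law $N(0,bI_d)$. The data can thus be simulated, without knowing $v$, from independent Poisson counts with the following means.

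| Count | $v=a$ | $v=b$ |
|---|---|---|
| points from $N(0,aI_d)$ | $\alpha n'-S_a$ | $\epsilon n'-S_b$ |
| points from $N(0,bI_d)$ | $\epsilon n'+\mu_{a,1}$ | $\alpha n'+\mu_{b,1}$ |
| groups of size $i\ge2$ | $\mu_{a,i}$ | $\mu_{b,i}$ |

The two joint laws of the last row have Hellinger affinity
$$\exp\Big[-\frac12\sum_{i\ge2}(\sqrt{\mu_{a,i}}-\sqrt{\mu_{b,i}})^2\Big]\to1,$$
so that row may be discarded. In the first two rows all means are $(1/2+o(1))n$, and the differences are $\pm(n'\delta-h)+o(\sqrt n)$. By the Poisson central limit theorem, the log likelihood ratio converges to that of $N(\pm\lambda_\theta,1)$, where
$$\lambda_\theta=\lim\frac{n'\delta-h}{\sqrt n}=\sqrt\tau\Big(1-\frac{1-\theta}{1+2\theta}\,\vartheta\Big)_+.$$
If $\tau=\infty$, then $\vartheta>1$, and for small $\theta$ we have $h=n'\delta$ eventually, so $\lambda_\theta=0$.

The minimized posterior loss is a bounded continuous function of the likelihood ratio. The Bayes risk given the counts therefore tends to $D^p\mathcal B_p(\lambda_\theta)$. Let $\theta\downarrow0$. $\square$

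## 3 Upper bounds by corrected votes

A pilot locates the frequently sampled atoms and leaves about $k$ clean points unresolved. This part gives those points real-valued votes whose *expectations* stay in $[0,1]$ under every contamination. Each atom then costs only $O(1/\log k)$ in bias. Put $\eta=(\log n)^{-3}$.

### 3.1 The two-candidate reduction

Given a pilot sample, let $\mathcal C$ consist of the averages of its nonempty subsamples of squared diameter at most $8b+4$. Our variance proxy is
$$\sigma(x)=\min\Big\{b+1,\ \min_{z\in\mathcal C}|x-z|^2\Big\}.$$

**Lemma 3.1.** *Fix a pilot of at most $n$ points and $c,y\in\mathbb R^d$. Let $x,x'$ be independent draws from $N(c,vI_d)$. Except with negligible probability,*
$$\big|\sigma(x)-\min\{b+1,v+\sigma(c)\}\big|\le\eta,\tag{3.1}$$
$$\big||x-y|^2-v-|c-y|^2\big|+\big|\langle y-x,c-x\rangle-v\big|\le\eta(1+|c-y|^2),\tag{3.2}$$
$$|x-x'|^2\le2v+\eta,\qquad|\sigma(x)-\sigma(x')|\le2\eta.\tag{3.3}$$

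*Proof.* Write $x=c+\sqrt vZ$ and fix a small $\kappa>0$. Since $d\eta^2\ge(\log n)^2$, the bounds
$$\big||Z|^2-1\big|\le\kappa\eta,\qquad|\langle Z,c-y\rangle|\le\kappa\eta|c-y|$$
fail with negligible probability. This remains true when $y$ also ranges over the pilot. Expanding squares gives (3.2).

Each point averaged in $z\in\mathcal C$ lies within $\sqrt{8b+4}$ of $z$. Thus $|\langle Z,c-z\rangle|\le\kappa\eta(|c-z|+\sqrt{8b+4})$ for all $z\in\mathcal C$ at once. It follows that $|x-z|^2$ differs from $v+|c-z|^2$ by at most $C\kappa\eta(1+|c-z|^2)$. Minimizing and truncating gives (3.1). Finally, (3.3) follows from chi-square concentration and (3.1). $\square$

**Lemma 3.2.** *If the pilot is a Poisson sample with intensity $n_0Q$, where $n_0\le n$, then for $0<\zeta\le1$,*
$$\mathbb E\,G\{c:\sigma(c)>\zeta\}\le\frac{Ck}{\zeta n_0}.$$

*Proof.* An atom $c$ contributes a Poisson number $j$ of clean points, with mean $w=\alpha n_0G\{c\}$. If $j\ge1$, then except with negligible probability they have squared diameter at most $3b$ and their average is within squared distance $2b/j$ of $c$. So $\sigma(c)\le\zeta$ when $j\ge i:=\lceil2b/\zeta\rceil$. Sum the inequality $w\,\mathbb P\{\mathrm{Poisson}(w)<i\}\le i$ over the atoms. $\square$

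Take $n_0=n/\log n$ and $\zeta=\eta$. By the two lemmas, a fresh clean point has $|\sigma(x)-v|\le2\eta$ with probability $1-o(1)$. As in [1, Section 4.3], evaluate the proxy on $\lfloor\sqrt n\rfloor$ further rows. Mark each point of $[a,b]$ that has at least $2/5$ of these values within $2\eta$. Choose a maximal set of marked points with pairwise distances above $4\eta$. It has at most two members. With probability $1-o(1)$ the truth is marked, so one member is within $4\eta$ of $v$. This step uses $o(n)$ rows.

The choice between two candidates is made by the next proposition.

**Proposition 3.3.** *Fix $g\in(0,1]$ and $\beta\in(0,1/4]$. There is $A=A(b,g,\beta)<\infty$ with the following property. For each $a\le t<s\le b$ with $s-t\ge g$, there is a statistic $\widehat\chi\in[0,1]$, using at most $(1-\beta/2)n$ rows, such that*
$$\mathbb E|\widehat\chi-\chi|^p\le\mathcal B_p\big(\sqrt\tau\,(1-2\beta-A\vartheta)_+\big)+o(1).$$
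*Here either $\chi=0$ and $|v-t|\le4\eta$, or $\chi=1$ and $|v-s|\le4\eta$. The bound is uniform in $t,s,v,G,H$. For pairs with $s\ge2t+g$, one may take $A=1/(1-\beta)$.*

We call these the *general* and the *sharp* version.

*Proof of Theorems 2.2 and 2.3.* The lower bounds are Theorem 2.1. For Theorem 2.2 apply the sharp version to $(t,s)=(a,b)$, return $a+D\widehat\chi$, and let $\beta\downarrow0$.

For Theorem 2.3, first find the candidates. If there is only one, return it. For two candidates $t<s$, return either their midpoint or $t+(s-t)\widehat\chi$ computed on fresh rows, as follows.

(i) Use the midpoint if $s-t<g$ and the general version otherwise. When $\vartheta=0$, the limiting risk is at most
$$\max\{(g/2)^p,\ D^p\mathcal B_p((1-2\beta)\sqrt\tau)\}.$$
Let $g,\beta\downarrow0$. For finite $\tau$, the condition $\vartheta=0$ is equivalent to $k=o(\sqrt n\log n)$, and $\vartheta>0$ gives $\mathcal B_p(\lambda)>\mathcal B_p(\sqrt\tau)$.

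(ii) Use the sharp version if $s\ge2t+g$. Otherwise $s-t<(b+g)/2$, and we use the midpoint. Let $g,\beta\downarrow0$. The remaining assertions follow from $b/4<D/2$.

(iii) Choose $g$ with $(g/2)^p<D^p\mathcal B_p(\sqrt\tau)$ and $(b+g)/2<D$. By continuity we can choose $\beta_1$, and then $\vartheta_0>0$, so that
$$\Big(\frac{b+g}2\Big)^p\mathcal B_p\big(\sqrt\tau\,(1-2\beta_1-A(b,g,\beta_1)\vartheta_0)_+\big)\le D^p\mathcal B_p(\sqrt\tau).$$
Use the midpoint if $s-t<g$, the sharp version with parameter $\beta$ if $s\ge2t+g$, and the general version with parameter $\beta_1$ in between. Let $\beta\downarrow0$. $\square$

The rest of Section 3 proves Proposition 3.3. We assume $1-2\beta-A\vartheta>0$, since otherwise $\widehat\chi=1/2$ suffices.

### 3.2 Sparse neighborhoods

With probability $1-o(1)$ the available rows supply two independent Poisson samples. The first is a new pilot with intensity $\beta nQ$, which defines $\sigma$ from now on. The second is a voting sample $\Pi$ with intensity $\nu=n_1Q$, where $n_1=(1-2\beta)n$.

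Fix $\gamma>0$ with $5\gamma+2\sqrt{3b\gamma}\le g$. For $r\in\{t,s\}$ define the symmetric relation
$$y\in\Gamma_r(x)\iff|x-y|^2\le2r+\gamma\ \text{ and }\ \min\{\sigma(x),\sigma(y)\}>r+\gamma.$$

**Lemma 3.4.** *There is $C_1\ge1$ such that, with $\Lambda=C_1\log n$, for every law $Q$ and every fixed $x$,*
$$\mathbb P\{\nu(\Gamma_r(x))>\Lambda\}\le n^{-10}.$$

*Proof.* Put $r'=r+3\gamma/4$ and $E_0=\{y:|x-y|^2\le2r+\gamma\}$. While $\nu(E_i)>\Lambda$, let $z_i$ be the barycenter of $\nu$ restricted to $E_i$. Stop if $|x-z_i|^2\le r'$. Otherwise the mean of $|y-z_i|^2$ on $E_i$ is at most $2r+\gamma-r'=r+\gamma/4$. Set $E_{i+1}=\{y\in E_i:|y-z_i|^2>r'\}$. Markov's inequality gives
$$\nu(E_{i+1})\le\frac{r+\gamma/4}{r+3\gamma/4}\,\nu(E_i).$$
This deterministic process ends after $O(\log n)$ steps.

Choose $\zeta=\zeta(b,\gamma)>0$ with $(\sqrt{r'}+\zeta)^2\le r+\gamma$, and a fixed integer $j\ge2(2b+1)/\zeta^2$. By the second moment bound, the average of $j$ independent points from $Q(\cdot\mid E_i)$ is within $\zeta$ of $z_i$ with probability at least $1/2$. Such an average of pilot points belongs to $\mathcal C$.

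The number of pilot points in $E_i$ is Poisson with mean at least $\beta\Lambda$. Splitting them into groups of $j$ shows that $\mathcal C$ has a point within $\zeta$ of $z_i$, except with probability $2e^{-\Lambda/C}$. For large $C_1$ this holds at all steps, except with probability $n^{-10}$.

On that event, every point within squared distance $r'$ of some $z_i$ has $\sigma\le r+\gamma$. If the process stopped because $|x-z_i|^2\le r'$, then $\Gamma_r(x)$ is empty. Otherwise $\Gamma_r(x)$ lies in the last set $E_i$, which has mass at most $\Lambda$. $\square$

Divide the sample space into
$$\mathcal X_1=\{\sigma\le t+2\gamma\},\qquad\mathcal X_2=\{t+2\gamma<\sigma\le s+2\gamma\},\qquad\mathcal X_3=\{\sigma>s+2\gamma\}.$$
In the sharp version, merge $\mathcal X_3$ into $\mathcal X_2$, so that $\mathcal X_3$ is empty. Let $\Gamma(x)$ equal $\varnothing$, $\Gamma_t(x)$ and $\Gamma_s(x)$ on the three regions, respectively.

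Let $\mathcal E$ be the set of $x$ for which $\Gamma_t(x)$ or $\Gamma_s(x)$ has $\nu$-mass above $\Lambda$. By Lemmas 3.2 and 3.4, with probability $1-o(1)$ the pilot has at most $n$ points and
$$\nu(\mathcal E)\le n^{-8},\qquad nG\{c:\sigma(c)>\gamma\}\le k\sqrt{\log n}.\tag{3.4}$$
Condition on such a pilot. For the analysis, restrict $\nu$ to the complement of $\mathcal E$. This changes the law of $\Pi$ by at most $n^{-8}$ in total variation. For $x,y\notin\mathcal E$ we now have
$$u(x):=\nu(\Gamma(x))\le\Lambda,\qquad u^*(y):=\nu\{x:y\in\Gamma(x)\}\le2\Lambda.\tag{3.5}$$

Write $w_c=\alpha n_1G\{c\}$, and call an atom *light* if $w_c\le1/\log n$. Call $x$ *typical for $c$* if it satisfies (3.1), satisfies (3.2) for all $y$ outside a set of negligible $\nu$-mass, and satisfies (3.3) for all $x'$ outside a set of negligible $N(c,vI_d)$-probability. By Lemma 3.1, Fubini's theorem and Markov's inequality, atypical clean points have negligible mass.

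For large $n$, a point $x$ typical for $c$ has three properties.

**(P1)** If $\chi=1$, then $x\notin\mathcal X_1$. If $\sigma(c)\le\gamma$, then $x\in\mathcal X_1$ when $\chi=0$ and $x\in\mathcal X_2$ when $\chi=1$.

**(P2)** If $\chi=1$ and $x\in\mathcal X_2$, then $u(x)$ is negligible.

**(P3)** Suppose $c$ is not light, and either $x\in\mathcal X_3$, or $\chi=0$ and $x\in\mathcal X_2$. Then $\Gamma(x)\setminus\mathcal E$ has $N(c,vI_d)$-probability at least $1-n^{-7}$.

Property (P1) follows from (3.1), and (P3) from (3.3) and (3.4). For (P2), any $y\in\Gamma_t(x)$ satisfying (3.2) has $|c-y|^2\le2t-s+2\gamma$. In the sharp version this bound is negative, so there is no such $y$. In the general version, $x\in\mathcal X_2$ and (3.1) give $\sigma(c)\le3\gamma$. Hence
$$\sigma(y)\le\big(|c-y|+\sqrt{3\gamma}\big)^2\le t-g+5\gamma+2\sqrt{3b\gamma}\le t,$$
which contradicts $y\in\Gamma_t(x)$.

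### 3.3 The votes

Each $x\in\Pi$ receives a vote $\psi_x$ that estimates $\chi$. The vote depends on the *other* points of $\Pi$ in $\Gamma(x)$, which we call its neighbors. Let $n_x$ be their number. For fixed $x$, the notation $\mathbb E\psi_x$ refers to neighbors forming a Poisson process with intensity $\nu_x=\nu|_{\Gamma(x)}$. Put
$$\bar k=\max\{k,\sqrt n\},\qquad L=(1-\beta)\log\bar k.$$

**First region.** Set $\psi_x=0$.

**Second region.** The Laguerre polynomials $\mathrm{Lag}_j(z)=\sum_i\binom ji(-z)^i/i!$ satisfy $|\mathrm{Lag}_j(z)|\le e^{z/2}$ for $z\ge0$ [10, (7.21.3)]. Let $V=V_1^2V_2^2$, where $V_1,V_2$ are independent with densities $2z$ and $z/\sqrt{1-z^2}$ on $(0,1)$. Set
$$\psi_x=\mathbb E_V\,\mathrm{Lag}_{n_x}(LV).$$
Then $|\psi_x|\le e^{L/2}$, and $\psi_x=1$ if $n_x=0$. With $u=u(x)$ we have $\mathbb E\binom{n_x}i=u^i/i!$. Also $\mathbb EV^i=2\cdot4^i(i!)^2/(2i+2)!$. Therefore
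$$\mathbb E\psi_x=\sum_{i\ge0}\frac{2(-4Lu)^i}{(2i+2)!}=\frac{\sin^2\sqrt{Lu}}{Lu}\in[0,1].\tag{3.6}$$
An isolated atom of rate $w$ thus contributes bias $\sin^2(\sqrt{Lw})/L$. The maxima and zeros of this function are the odd and even points of the lattice in Lemma 2.4, which explains why the constants agree.

**Third region.** Here a count is not enough, because contaminated points can be placed close to clean points of the larger variance. We use the geometry of the neighbors. Polynomial approximation of an inverse operator, estimated by unbiased chain statistics, was used for noise variance in regression by Kong and Valiant [11].

**Lemma 3.5.** *There are votes on $\mathcal X_3$ with $|\psi_x|\le n^{1/10}$ and with $\psi_x=1$ when $n_x=0$, such that $\mathbb E\psi_x\in[-n^{-2},1+n^{-2}]$ for $x\notin\mathcal E$. If in addition $x$ is typical for an atom $c$ that is not light, then*
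$$|\mathbb E\psi_x-\chi|\le\frac C{w_c\log n}+\frac C{(\log n)^2}.$$

*Proof.* Let $T$ be the operator on $L^2(\nu_x)$ with kernel $1+\langle y-x,y'-x\rangle$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of this space. The kernel is bounded by $2b+2$, so the spectrum of $T$ lies in $[0,\Lambda_1]$, where $\Lambda_1=(2b+2)\Lambda$. Also $(f,Tf)\ge(1,f)^2$ for every $f$.

Let $m=\lfloor c_1\log n\rfloor$, with a small constant $c_1$ chosen below. Writing $\mathrm{Ch}_m$ for the Chebyshev polynomial, define the polynomials
$$F(z)=\frac{1-\mathrm{Ch}_m(1-2z/\Lambda_1)}{2m^2z/\Lambda_1},\qquad q(z)=\frac{1-F(z)}z.$$
We have $F(\Lambda_1\sin^2\xi)=\sin^2(m\xi)/(m^2\sin^2\xi)$. Hence on $[0,\Lambda_1]$,
$$0\le F\le1,\qquad zF(z)\le\Lambda_1/m^2,\qquad0\le q\le2m^2/\Lambda_1,$$
the last by Markov's inequality for the derivative of a polynomial.

Put $\rho=(1,q(T)1)\ge0$. Since $zq(z)\le1$,
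$$\rho^2\le(q(T)1,Tq(T)1)\le\rho.$$
Thus $\rho\in[0,1]$ whatever the contamination, and $\|q(T)1\|^2\le\rho\max q=O(\log n)$.

*Accuracy.* Suppose $x$ is typical for $c$, and $c$ is not light. Let $f$ be the $\nu_x$-density of $N(c,vI_d)$ conditioned on $\Gamma(x)\setminus\mathcal E$. By (P3), $0\le f\le2/w_c$. Since $(1,f)=1$, we get $\|f\|^2\le2/w_c\le2\log n$. By Cauchy–Schwarz, the mean $\bar c$ of the conditioned law satisfies $|\bar c-c|=O(n^{-3})$. Now $Tf(y)=1+\langle y-x,\bar c-x\rangle$, so (3.2) gives
$$Tf=(1+v)1+e,\qquad\|e\|\le C\eta\sqrt\Lambda.$$
Substituting this identity twice,
$$(1+v)\rho=1-(f,F(T)1)-(e,q(T)1),$$
$$(1+v)(f,F(T)1)=(f,TF(T)f)-(f,F(T)e).$$
Consequently
$$\Big|\rho-\frac1{1+v}\Big|\le\frac{2\Lambda_1}{m^2w_c}+\|e\|\big(\|f\|+\|q(T)1\|\big)\le\frac C{w_c\log n}+\frac C{(\log n)^2}.\tag{3.7}$$

*Conversion to a vote.* Put $z_t=1/(1+t)$ and $z_s=1/(1+s)$. Fix $j$ with $\kappa:=1-\cos(\pi/2j)\le g^2/(1+b)^4$, and set
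$$\Psi(z)=1-\prod_{z_0\in\{0,z_s\}}\mathrm{Ch}_j\Big(1-\kappa\,\frac{(z-z_t)^2}{(z_0-z_t)^2}\Big)^2.$$
This polynomial maps $[0,1]$ into itself and satisfies $\Psi(0)=\Psi(z_s)=1$ and $\Psi(z_t)=0$. Its degree $J=8j$ is fixed, so its coefficients and its Lipschitz constant on $[0,1]$ are bounded uniformly in $t,s$. By (3.7), $\Psi(\rho)$ has the required accuracy.

*Estimation.* The quantity $(1,T^i1)$ is an integral against $\nu_x^{\otimes(i+1)}$ of a known function bounded by $(2b+2)^i$. Expand $\Psi(\rho)$ into multiple integrals, and replace each by the sum over ordered tuples of distinct neighbors. By the multivariate Mecke formula [12], the resulting statistic $\widetilde\psi_x$ has mean $\Psi(\rho)$. It equals $\Psi(0)=1$ if $n_x=0$.

The absolute coefficients of $\mathrm{Ch}_m(1-2z)$ sum to $\mathrm{Ch}_m(3)\le6^m$. So $q(z)=\sum_iq_iz^i$ satisfies $\sum_i|q_i|\Lambda_1^{i+1}\le6^m$, and
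$$|\widetilde\psi_x|\le C\big(6\max\{1,n_x/\Lambda\}\big)^{Jm}.$$
Choose $c_1$ so that $2Jm\le\Lambda$ and $C\,60^{Jm}\le n^{1/10}$ for large $n$. Set $\psi_x=\widetilde\psi_x\mathbf 1\{n_x\le10\Lambda\}$. Since $|\widetilde\psi_x|\le n^{1/10}e^{n_x/2}$, the truncation changes the mean by at most
$$n^{1/10}e^{-5\Lambda}\,\mathbb Ee^{n_x}\le n^{1/10}e^{-3\Lambda}\le n^{-2}.\qquad\square$$

All three kinds of vote are bounded by $e^{L/2}=\bar k^{(1-\beta)/2}$.

### 3.4 Mean and fluctuation of the vote total

**Mean.** Let $W=\sum_{x\in\Pi}(2\psi_x-1)$. The Mecke formula gives $\mathbb EW=\int(2\mathbb E\psi_x-1)\,\nu(dx)$. The contaminated part of this integral has absolute value at most $\epsilon n_1+o(1)$.

Consider the sharp version. If $\chi=1$, then (P1), (P2) and (3.6) show that the clean part is $\alpha n_1-o(1)$. If $\chi=0$, a light atom contributes at most $w_c\le1/L$ to $\int\mathbb E\psi_x\,\nu(dx)$. By (P3) and (3.6), every other atom contributes at most $(1+O(n^{-7}))/L$. Hence
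$$\mathbb EW\ge n_1\delta-o(1)\quad(\chi=1),\qquad\mathbb EW\le-n_1\delta+\frac{2k}L+o(1)\quad(\chi=0).$$
Put $W_*=k/L$ in this version.

In the general version, light atoms and the second region cost $O(k/\log n)$ in either case. By (P1), typical clean points in the third region come from atoms with $\sigma(c)>\gamma$. Lemma 3.5 and (3.4) bound their cost by
$$\frac{Ck}{\log n}+\frac{Ck\sqrt{\log n}}{(\log n)^2}=O\Big(\frac k{\log n}\Big).$$
Put $W_*=0$ in this version.

In both versions, with $A$ as in Proposition 3.3,
$$(2\chi-1)(\mathbb EW-W_*)\ge n_1\delta-\frac{Ak}{\log k}-o(1)=n\delta\,(1-2\beta-A\vartheta-o(1)).\tag{3.8}$$

**Fluctuation.** Give each point a *plain vote*, equal to $-1$ on $\mathcal X_1$ and $+1$ elsewhere. Let $W_0$ be the sum of the plain votes and put $W_1=W-W_0$. Since $W_0$ is a difference of independent Poisson counts, $(W_0-\mathbb EW_0)/\sqrt{n_1}\Rightarrow N(0,1)$ uniformly.

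Only points with a neighbor contribute to $W_1$. Let $M$ be their number, and put $\mu=\mathbb EM=\int(1-e^{-u})\,d\nu$. The Poisson Poincaré inequality [12] states that, for a square-integrable functional $Y$,
$$\operatorname{Var}Y(\Pi)\le\int\mathbb E\big[Y(\Pi\cup\{y\})-Y(\Pi)\big]^2\,\nu(dy).$$
Adding $y$ creates a nonzero summand only if $y$ has a neighbor, which has probability at most $u(y)$. It also alters at most a $\mathrm{Poisson}(u^*(y))$ number of existing summands. By (3.5) and Fubini's theorem,
$$\int\big(u+u^*+(u^*)^2\big)\,d\nu\le C\Lambda\int u\,d\nu\le C\Lambda^2\mu.$$
Therefore
$$\operatorname{Var}M\le C\Lambda^2\mu,\qquad\operatorname{Var}W_1\le C\Lambda^2\bar k^{1-\beta}\mu.\tag{3.9}$$

**Decision.** The contamination can make $\mu$ large, but only by giving up plain votes. Put $\lambda'=\sqrt\tau(1-2\beta-A\vartheta)$ and define
$$\widehat\chi=\begin{cases}\mathbf 1\{W_0-M>0\},&M\ge\bar k\log n,\\ \phi_{\lambda'}\big((W-W_*)/\sqrt{n_1}\big),&M<\bar k\log n.\end{cases}$$

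The quantity $W_0-M$ is the plain vote total of the points without neighbors. By (P1), (P2) and (3.4), all clean points except $Y_0=O_{\mathbb P}(k\sqrt{\log n})$ of them have no neighbor and a correct plain vote. Thus
$$(2\chi-1)(W_0-M)\ge\#\{\text{clean}\}-\#\{\text{contaminated}\}+M-2Y_0.$$
The difference of counts is at least $-O_{\mathbb P}(\sqrt n)$. So the probability that the first branch is used and errs is $o(1)$.

If $\mu\ge2\bar k\log n$, then (3.9) shows that the first branch is used with probability $1-o(1)$. Otherwise the standard deviation of $W_1$ is at most
$$C\bar k^{1-\beta/2}(\log n)^{3/2}=o(\bar k/\log\bar k)=o(n\delta),$$
because $\vartheta<\infty$ and $\tau>0$. With (3.8) this gives
$$(2\chi-1)\frac{W-W_*}{\sqrt{n_1}}\ge\frac{n\delta}{\sqrt{n_1}}\big(1-2\beta-A\vartheta-o_{\mathbb P}(1)\big)+\xi_n,\qquad\xi_n\Rightarrow N(0,1).$$
Since $n_1\le n$ and $\phi_{\lambda'}$ is monotone and reflection-symmetric, the second branch has risk at most $\mathcal B_p(\lambda')+o(1)$. This includes $\tau=\infty$, where the score diverges in the correct direction. Proposition 3.3 follows. $\square$

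## 4 A fixed cap on corruptions

Now the $n$ clean rows are iid from $P_{v,G}$ with $v\in[a,b]$. An adversary who sees them and knows $(v,G)$ replaces at most $\ell<n/2$ rows. Let $R^{\rm cap}$ be the minimax risk.

**Theorem 4.1.** *Let $0\le a<b$, $n\to\infty$, $\log n=o(d)$ and $k\log n=o(n)$. If $n-2\ell>k$ eventually, then $R^{\rm cap}\to0$. If $n-2\ell\le k$ eventually, then $R^{\rm cap}\to(D/2)^p$.*

With a fixed-radius nuisance, the capped risk vanishes in this regime for every $\ell<n/2$ [1, Theorem 4.2]. The dependence on $k$ resembles the dependence on dimension in Davies's breakdown bound for equivariant scatter estimators [13]. Blanc and Valiant [14] separate adaptive from oblivious adversaries by letting the former remove collisions, and our lower bound has the same mechanism.

Theorems 2.3 and 4.1 give a logarithmic separation between the two models. Under the assumptions of Section 2 with $\tau=\infty$, if $k/\log k\ll n\delta\le k$, the independent risk vanishes. The capped risk with $n-2\ell=n\delta$ tends to its maximum.

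*Proof.* Suppose $n-2\ell>k$ and put $\zeta=(\log n/d)^{1/4}$. By Gaussian concentration, with probability $1-o(1)$ all clean pairs have squared distance at least $2v-\zeta$, and pairs from the same atom have squared distance at most $2v+\zeta$.

Call $t\in[a,b]$ *plausible* if some $n-\ell$ observed rows have all squared distances at least $2t-\zeta$ and split into at most $k$ groups of squared diameter at most $2t+\zeta$. The truth is plausible with probability $1-o(1)$. Witness sets for two plausible values $t,t'$ share more than $k$ rows. Two shared rows lie in one group for $t$, so $2t'-\zeta\le2t+\zeta$. By symmetry $|t-t'|\le\zeta$. Returning any plausible value gives vanishing risk.

Suppose $n-2\ell\le k$. Draw $k$ centers independently from $N(0,DI_d)$, give them equal weights, and sample $X$ with $v=a$. Given the atom labels, the first rows from the distinct atoms are iid $N(0,bI_d)$. Keep those rows and redraw all others from $N(0,bI_d)$. The result $X'$ is a clean sample with $v=b$ and $U=0$.

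All $k$ labels occur except with probability at most $ke^{-n/k}=o(1)$. In that case $X$ and $X'$ differ in at most $2\ell$ positions, and a hybrid sample lies within $\ell$ replacements of both. Each adversary draws its output from this coupling, conditionally on its own parameter and clean sample, making no replacements on the exceptional event. The two outputs agree with probability $1-o(1)$, so the risk is at least $(D/2)^p-o(1)$. The midpoint attains this value. $\square$

## 5 Verification and literature

No step relies on numerical computation. Beyond standard probability and polynomial estimates, the proofs use Poisson summation, the Hermite and Laguerre bounds quoted from [9, 10], and the Mecke and Poincaré formulas from [12]. The results do not contradict [1], whose radius is fixed. The centers in our lower bounds have Euclidean norm of order $\sqrt d$.

Several cases are not settled here. For $b\le2a$ we obtain the order $k/\log k$ and the lower bound with constant one, but no matching constant. For a continuous variance, the exact limit at $0<\vartheta<1$ is determined only in the ranges of Theorem 2.3(ii) and (iii). We do not treat $(\tau,\vartheta)=(\infty,1)$ or sample sizes exponential in $d$, and we make no claim of computational efficiency.
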